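# Optimality of scaled total least squares among Gram matrix methods: ill-posed sets and condition numbers

Claude

*Autonomous unpublished manuscript*

**Abstract** The least squares (LS) and scaled total least squares (STLS) methods for $Ax\approx b$ depend only on the normalized Gram matrix of $[A\ \ \lambda b]$, and both solve consistent systems exactly. We compare all methods with these two properties, regarding the solution as a hyperplane and measuring Gram matrices in the Frobenius norm. We prove that STLS has the smallest set of ill-posed problems, in Hausdorff measure of codimension two. With at least two unknowns, this smallest set is unique up to a null set. We then take the Gram matrix uniformly distributed and consider methods that are locally Lipschitz off a semialgebraic set of codimension two. Among these, STLS has asymptotically the lightest integrated tail of the normwise condition number, and it minimizes the mean nuclear norm of the derivative. The underlying geometric result is that, for all $N\ge3$ and $1\le j<N$, the real symmetric $N\times N$ matrices of trace one with equal $j$th and $(j+1)$st eigenvalues form an area-minimizing cone modulo 2. Its proof rests on a sharp inequality for pairs of complex quadratic forms.

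**Keywords** Scaled total least squares · Least squares · Condition number · Ill-posed problem · Eigenvalue crossing · Area-minimizing cone

**Mathematics Subject Classifications (2020)** 65F20 · 65F35 · 49Q05 · 53C65

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m>n$, let $b\in\mathbb R^m$ and $\lambda>0$, and put $C=[A\ \ \lambda b]$. A solution $x$ of $Ax\approx b$ describes a hyperplane fitted to the rows of $C$, with normal $[\lambda x^T\ \ {-1}]^T$. The scaled total least squares (STLS) method [21] takes this normal to be the right singular vector of $C$ for its smallest singular value. The least squares (LS) method makes another choice. Both choices depend only on
$$G=C^TC/\|C\|_F^2, \tag{1.1}$$
and both are exact when the system is consistent.

Zhou, Lin, Wei and Qiao [22] derived condition numbers for the STLS problem and observed that they become large when a singular value gap closes. Further formulas and bounds appear in [1, 5, 10]. Total least squares has been regarded as worse conditioned than LS since the analysis of Golub and Van Loan [8]. These works describe the sensitivity of a given method. They leave open how much of it is unavoidable, and whether some other exact method does better.

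In this paper we answer this question when data are compared through $G$ in the Frobenius norm, and solutions through the angle between hyperplanes. We show that no exact method has a smaller ill-posed set than STLS (Corollary 4.1). For uniformly distributed $G$, and under a regularity assumption that LS and STLS satisfy, we also obtain two sharp lower bounds for condition numbers (Theorems 5.1 and 5.2). STLS attains both. The choice of metric matters, as we explain in Section 7.

The link between ill-posed sets and the distribution of condition numbers goes back to Demmel [4]. The closest work on general fitting methods is that of Ellis [6]. He showed that topology forces singularities on plane fitting, and bounded their dimension and measure from below in the space of data matrices, without sharp constants.

Our problem leads to the symmetric matrices with a repeated eigenvalue. Their volume was computed in [3], and Kozhasov [11] proved that their strata have zero mean curvature. We need the global statement that they minimize area. These sets are not orientable in general, so ordinary calibrations do not apply. For matrices of order three the set is the cone over the Veronese surface, which escapes Lawlor's criterion [12] and which Murdoch [20] showed to be minimizing in a restricted class. Liu [16] has announced that this cone is minimizing modulo 2, and we claim no priority for that case. Theorem 4.1 and Corollary 4.2 cover every order and every pair of consecutive eigenvalues. Averaging projections is a known way to bound unoriented area [13, 19]. The new ingredients here are the family of projections and the inequality of Theorem 3.1, which makes the average sharp.

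We write $N=n+1$ and $d=n(n+3)/2$. The real symmetric $N\times N$ matrices of trace one form an affine space $\mathcal A$ of dimension $d$, with the metric given by $\langle X,Y\rangle=\operatorname{tr}XY$. Its positive semidefinite elements form a convex body $\mathcal D$ with interior $\mathcal D^\circ$. Lebesgue measure on $\mathcal A$ is denoted by $\operatorname{vol}$, and $(d-2)$-dimensional Hausdorff measure by $\mathcal H$. The eigenvalues of a symmetric matrix are $\mu_1\le\dots\le\mu_N$. A standard complex Gaussian vector has independent circular entries with $\mathbb E|\zeta_k|^2=1$.

Section 2 defines the class of methods and recalls the results that we use. Section 3 proves the inequality for quadratic forms. Ill-posed sets are treated in Section 4 and condition numbers in Section 5. Section 6 gives examples, and Section 7 discusses the scope of the results.

## 2 Preliminaries

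We first describe the methods to be compared, and then collect some facts about eigenvalue crossings and two published theorems.

The matrices (1.1) fill $\mathcal D$. The boundary $\partial\mathcal D$ consists of the singular ones, for which the rows of $C$ lie exactly on a hyperplane. We represent a hyperplane by its normal line, a point of $\mathbb{RP}^n$.

**Definition 2.1** An *exact method* consists of a compact set $S\subset\mathcal D$, its *ill-posed set*, and a continuous map $\Phi:\mathcal D\setminus S\to\mathbb{RP}^n$ such that $\Phi(G)\subset\ker G$ for every $G\in\partial\mathcal D\setminus S$. The method is *regular* if $S$ is semialgebraic of dimension at most $d-2$ and $\Phi$ is locally Lipschitz.

For $1\le j<N$ let
$$\Sigma_j=\{X\in\mathcal A:\ \mu_j(X)=\mu_{j+1}(X)\}.$$
For $X\in\mathcal A\setminus\Sigma_j$, let $\Phi_j(X)$ be the span of the eigenvectors for $\mu_1,\dots,\mu_j$.

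STLS is the regular exact method $\Phi_1$, with ill-posed set $\Sigma_1\cap\mathcal D$. LS is a regular exact method whose ill-posed set consists of the $G\in\mathcal D$ with singular leading $n\times n$ block. STLS with a parameter other than $\lambda$ is a further example. The Golub–Van Loan condition used in [22] asks that $G\notin\Sigma_1$ and that the last component of $\Phi_1(G)$ be nonzero. The second requirement only says that $x$ is finite, and it plays no role for hyperplanes.

Let $\Sigma_j^\circ$ be the part of $\Sigma_j$ where $\mu_j$ has multiplicity exactly two. It is a smooth manifold of dimension $d-2$, and $\Sigma_j\setminus\Sigma_j^\circ$ has smaller dimension; see, e.g., [3]. If the double eigenvalue has an eigenspace $\mathcal E$ with orthonormal basis $e_1,e_2$, then the normal plane $\mathcal N(\mathcal E)$ of $\Sigma_j^\circ$ has the orthonormal basis
$$(e_1e_1^T-e_2e_2^T)/\sqrt2,\qquad (e_1e_2^T+e_2e_1^T)/\sqrt2. \tag{2.1}$$
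The set $\Sigma_1\cap\partial\mathcal D$ consists of matrices of corank at least two, so its dimension is at most $d-3$.

Consider a continuous map whose values are subspaces of $\mathbb R^N$. We call a closed curve *odd* for this map if transport along the curve reverses the orientation of the subspace. Parity is invariant under homotopy. Hence a disc with odd boundary contains a point where the map is undefined or discontinuous. If there are only finitely many such points, all interior, then small circles around one of them are odd. For a map into $\mathbb{RP}^n$, the image of an odd curve has length at least $\pi$ in the angle metric.

The first published result that we need is the spin-one case of a theorem of Lieb and Solovej [14].

**Lemma 2.1** *Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^2$, and let $g$ be a homogeneous quadratic polynomial with $\int|g|^2d\sigma=1/3$. Then $|g|\le1$ on the sphere, and for every continuous convex $\Psi:[0,1]\to\mathbb R$,*
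$$\int\Psi(|g|^2)\,d\sigma\le\int_0^1\Psi(x^2)\,dx .$$

The second is the Besicovitch–Federer structure theorem [7, Section 3.3]. Projection *along* a plane means orthogonal projection onto its orthogonal complement.

**Lemma 2.2** *A compact set $S\subset\mathcal A$ with $\mathcal H(S)<\infty$ is a disjoint union of Borel sets $R\cup R'$, where $R$ is countably $(d-2)$-rectifiable and the projection of $R'$ along almost every two-dimensional plane has measure zero.*

We also use the area formula for rectifiable sets [7, Section 3.2] and the stratification of semialgebraic sets [2].

## 3 An inequality for pairs of quadratic forms

This section shows that two complex quadratic forms cannot avoid each other better than $\zeta_1^2$ and $\zeta_2^2$ do. Put
$$\psi(\alpha,\beta)=\frac{\alpha\beta}{(\sqrt\alpha+\sqrt\beta)^2},\qquad \psi(0,0)=0 .$$

**Theorem 3.1** *Let $g,h$ be homogeneous quadratic polynomials on $\mathbb C^N$, and let $\zeta$ be a standard complex Gaussian vector. Then*
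$$\mathbb E\min(|g(\zeta)|^2,|h(\zeta)|^2)\ \ge\ \psi\big(\mathbb E|g(\zeta)|^2,\ \mathbb E|h(\zeta)|^2\big). \tag{3.1}$$

The proof reduces the problem to two variables, in the spirit of the localization method of Lovász and Simonovits [17]. Here the reduction is achieved by a maximum principle for the covariance matrix.

*Proof* **Two variables.** Let $N=2$, which includes the case $N=1$. By homogeneity we may integrate over the unit sphere. Normalize $g$ as in Lemma 2.1, and let $\sigma(\Omega)=s$. The lemma with $\Psi(y)=(s^2-y)_+$ gives
$$\int_\Omega|g|^2d\sigma\ \ge\ s^3-\int(s^2-|g|^2)_+\,d\sigma\ \ge\ s^3-\int_0^s(s^2-x^2)\,dx=\frac{s^3}3 .$$
Thus $\int_\Omega|g|^2d\sigma\ge s^3\int|g|^2d\sigma$ for every $g$. Apply this to $g$ on $\Omega=\{|g|<|h|\}$ and to $h$ on the complement. Since $\min_{0\le s\le1}[\alpha s^3+\beta(1-s)^3]=\psi(\alpha,\beta)$, we obtain (3.1).

**A minimizing covariance.** For a positive semidefinite Hermitian matrix $K$, let $\omega(K)$, $\alpha(K)$, $\beta(K)$, $\nu(K)$ be the expectations of
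$$\min(|g|^2,|h|^2),\qquad |g|^2,\qquad |h|^2,\qquad \|\cdot\|_2^4$$
at $K^{1/2}\zeta$. Let $e(K)=(\operatorname{tr}K)^2-\operatorname{tr}K^2\ge0$. All five functions are continuous and homogeneous of degree two.

Suppose that (3.1) fails. For some $\epsilon>0$, the quotient $(\omega+\epsilon e-\psi(\alpha,\beta))/\nu$ is then negative at $I$. Let $-\delta<0$ be its minimum over $K\ne0$, attained at $K_0$. The function
$$F=\omega+\delta\nu+\epsilon e-\psi(\alpha,\beta)$$
is nonnegative and vanishes at $K_0$. This forces $\alpha(K_0)>0$ and $\beta(K_0)>0$. By the case of two variables, it also forces $r:=\operatorname{rank}K_0\ge3$.

Write $K_0=LL^*$ with $L\in\mathbb C^{N\times r}$, and consider $K=L(I+H)L^*$ for small Hermitian $H$ of order $r$. All our functions are smooth in $H$. Let $Q$ be the Hessian of $F$ at $H=0$, regarded as a symmetric bilinear form. It is positive semidefinite. Since the gradient of $F$ vanishes there, homogeneity gives $Q(I,\cdot)=0$.

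Define the linear functional
$$\ell(H)=\frac{D\alpha(H)}{\alpha}-\frac{D\beta(H)}{\beta}=\operatorname{tr}(H_0H),$$
so that $\ell(I)=0$. After multiplying $L$ on the right by a unitary matrix, we may assume that $H_0$ is diagonal. Because $\psi$ is homogeneous of degree one, its Hessian is a multiple of $(d\alpha/\alpha-d\beta/\beta)^2$. Therefore
$$Q=Q_1+\epsilon Q_2+c\,\ell\otimes\ell$$
for some real $c$. Here $Q_2$ is the Hessian of $e$, and $Q_1$ is the Hessian of $\omega+\delta\nu-\psi_\alpha\alpha-\psi_\beta\beta$, with the partial derivatives of $\psi$ frozen at $K_0$.

**Two identities.** Let $E_{kl}$ be the matrix units. For $k\ne l$ put $B=E_{kl}+E_{lk}$ and $B'=\mathrm i(E_{kl}-E_{lk})$.

The form $Q_1$ is the Hessian of the integral of a fixed function of polynomial growth against the Gaussian density with covariance $I+H$. The Fourier transform of this density is $\exp(-w^*(I+H)w)$, and
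$$(w^*Bw)^2+(w^*B'w)^2=4(w^*E_{kk}w)(w^*E_{ll}w).$$
The density therefore satisfies the corresponding second order differential equation in $H$, and so
$$Q_1(B,B)+Q_1(B',B')=4Q_1(E_{kk},E_{ll}). \tag{3.2}$$

With $T=L^*L$, which is positive definite, we have $Q_2(H,H)=2(\operatorname{tr}TH)^2-2\operatorname{tr}(THTH)$. Hence
$$Q_2(E_{kk},E_{ll})=2(T_{kk}T_{ll}-|T_{kl}|^2)>0,\qquad Q_2(B,B)+Q_2(B',B')=-4Q_2(E_{kk},E_{ll}). \tag{3.3}$$

**The contradiction.** Put $q_{kl}=(Q_1+\epsilon Q_2)(E_{kk},E_{ll})$. Since $\ell(B)=\ell(B')=0$, (3.2) and (3.3) give
$$0\le Q(B,B)+Q(B',B')=4q_{kl}-8\epsilon Q_2(E_{kk},E_{ll}).$$
Thus $q_{kl}>0$ for $k\ne l$. The relations $Q(I,\cdot)=0$ and $\ell(I)=0$ show that the rows of $(q_{kl})$ sum to zero.

As $r\ge3$, there is a nonscalar $H=\operatorname{diag}(t_1,\dots,t_r)$ with $\ell(H)=0$. For this matrix
$$Q(H,H)=-\sum_{k<l}q_{kl}(t_k-t_l)^2<0,$$
which is impossible. □

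Let $\mathcal N$ be a plane of traceless real symmetric matrices with orthonormal basis $X,Y$. Define
$$f_{\mathcal N}(\zeta)=\Big|\operatorname{Im}\big(\zeta^TX\zeta\cdot\overline{\zeta^TY\zeta}\big)\Big| .$$
This does not depend on the choice of basis.

**Corollary 3.1** *We have $\mathbb Ef_{\mathcal N}(\zeta)\le3/2$, with equality for $\mathcal N=\mathcal N(\mathcal E)$. Moreover, $f_{\mathcal N(\mathcal E)}(p+\mathrm iq)\ne0$ if and only if the projections of the real vectors $p,q$ onto $\mathcal E$ are linearly independent.*

*Proof* Let $g=\zeta^T(X+\mathrm iY)\zeta$ and $h=\zeta^T(X-\mathrm iY)\zeta$. Then
$$4f_{\mathcal N}=\big||g|^2-|h|^2\big|=|g|^2+|h|^2-2\min(|g|^2,|h|^2),$$
and $\mathbb E|g|^2=\mathbb E|h|^2=2\|X+\mathrm iY\|_F^2=4$. Since $\psi(4,4)=1$, Theorem 3.1 gives the bound.

For the basis (2.1) we have $g=\sqrt2\,\eta_+^2$ and $h=\sqrt2\,\eta_-^2$, where $\eta_\pm=(e_1\pm\mathrm ie_2)^T\zeta/\sqrt2$. The variables $|\eta_\pm|^2$ are independent and exponential with mean one. Hence $\mathbb E\min(|g|^2,|h|^2)=1$, and equality holds. Finally, $|\eta_+|^2-|\eta_-|^2$ is, up to sign, twice the determinant of the two projections. □

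## 4 Ill-posed sets

In this section we construct a family of planes, each of which typically meets $\Sigma_j$ only once and must then meet the ill-posed set of any competitor. Counting these planes with Corollary 3.1 gives the main theorem.

Let $\zeta=p+\mathrm iq$ with $p,q$ linearly independent. The matrices $\operatorname{Re}(c\,\zeta\zeta^T)$, $c\in\mathbb C\setminus\{0\}$, are indefinite, because $\operatorname{Re}(\zeta\zeta^T)=pp^T-qq^T$ and $c$ can be absorbed into $\zeta$. Their traceless parts therefore span a two-dimensional plane $\Pi_\zeta$. Let $J(\zeta)$ be the area of the parallelogram spanned by the traceless parts for $c=1$ and $c=\mathrm i$.

For traceless $X$ we have $\langle X,\operatorname{Re}(c\,\zeta\zeta^T)\rangle=\operatorname{Re}(c\,\zeta^TX\zeta)$. Thus the orthogonal projection from $\Pi_\zeta$ to a plane $\mathcal N$ has Jacobian
$$f_{\mathcal N}(\zeta)/J(\zeta). \tag{4.1}$$
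Passing to orthogonal complements, this is also the Jacobian of the projection along $\Pi_\zeta$, restricted to $\mathcal N^\perp$.

Adding a multiple of $I$ changes neither eigenvectors nor eigenvalue gaps. We ignore such multiples in the next two proofs.

**Lemma 4.1** *Let $X\in\Sigma_j^\circ$, let $\mathcal E$ be the eigenspace of $\mu_j(X)$, and suppose that $f_{\mathcal N(\mathcal E)}(\zeta)\ne0$. Then $X+\Pi_\zeta$ meets $\Sigma_j$ only at $X$, and every circle around $X$ in this plane is odd for $\Phi_j$.*

*Proof* The hypothesis says that the projections of $p,q$ onto $\mathcal E$ are independent. It is preserved when $\zeta$ is multiplied by a nonzero complex number.

A second point of intersection can therefore be written as $X'=X+pp^T-qq^T$. Put $M=X+pp^T=X'+qq^T$. Interlacing gives $\mu_j(X)\le\mu_j(M)\le\mu_{j+1}(X)$, and likewise for $X'$. So $X$ and $X'$ have the same multiple eigenvalue $\mu=\mu_j(M)$.

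Choose an eigenvector $w$ of $X'$ for $\mu$ with $q^Tw=0$. Then $(X-\mu I)w=-(p^Tw)p$. Projecting onto $\mathcal E$ gives $p^Tw=0$, and hence $w\in\mathcal E$. Thus $w$ is a nonzero vector of $\mathcal E$ orthogonal to $p$ and $q$, a contradiction.

It now suffices to check the parity of one small loop. Put $p_\theta+\mathrm iq_\theta=e^{\mathrm i\theta/2}\zeta$ and consider
$$X+\epsilon(p_\theta p_\theta^T-q_\theta q_\theta^T),\qquad 0\le\theta\le2\pi .$$
The compression of the perturbation to $\mathcal E$ has one negative and one positive eigenvalue. As $\epsilon\to0$, the $j$th eigenvector tends, uniformly in $\theta$, to the eigenvector $u_\theta$ for the negative one.

Since $|q_\theta^Tu_\theta|>|p_\theta^Tu_\theta|$, we can choose $u_\theta$ continuously by requiring $q_\theta^Tu_\theta>0$. Now $q_{2\pi}=-q_0$, so $u_{2\pi}=-u_0$. This is the familiar sign change at a conical intersection [9]. The span of the first $j-1$ eigenvectors is continuous near $X$, so the loop is odd. □

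The next lemma is needed only for uniqueness.

**Lemma 4.2** *Let $N\ge3$, let $Z\subset\Sigma_j$ be compact, and let $X\in\mathcal A\setminus\Sigma_j$. Then $X+\Pi_\zeta$ misses $Z$ for a nonempty open set of vectors $\zeta$.*

*Proof* The condition is open, so we need only one $\zeta$. Choose a unit vector $p$ with a nonzero projection onto every eigenspace of $X$. There is a $\mu$ strictly between $\mu_j(X)$ and $\mu_{j+1}(X)$ such that $u=(X-\mu I)^{-1}p$ is orthogonal to $p$. Then $u$ is an eigenvector of the compression of $X$ to $p^\perp$. By interlacing, $\mu$ is the $j$th eigenvalue of this compression and is simple. Also $p^TXu=1$.

Take a unit vector $q$ orthogonal to $p$ and $u$. Suppose that $X+\Pi_{p+\mathrm i\epsilon q}$ meets $Z$ for every $\epsilon>0$. Letting $\epsilon\to0$ and using compactness, we find a matrix
$$X'=X+s\,pp^T+t(pq^T+qp^T)$$
with $\mu_j(X')=\mu_{j+1}(X')$. It has the same compression as $X$, so this multiple eigenvalue is $\mu$. One of its eigenvectors lies in $p^\perp$ and must be a multiple of $u$. Hence $0=p^TX'u=p^TXu=1$, a contradiction. □

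**Theorem 4.1** *Let $1\le j<N$, let $U\subset\mathcal A$ be bounded and open, and let $S\subset\overline U$ be compact. Let $\Phi$ be a continuous map from $\overline U\setminus S$ to the $j$-dimensional subspaces of $\mathbb R^N$, with $\Phi=\Phi_j$ on $\partial U\setminus(S\cup\Sigma_j)$. Then*
$$\mathcal H(S)\ge\mathcal H(\Sigma_j\cap U).$$
*If $N\ge3$ and equality holds, then $\mathcal H(S\setminus\Sigma_j)=0$.*

*Proof* We may assume that $\mathcal H(S)<\infty$, and we write $S=R\cup R'$ as in Lemma 2.2. Extend $\Phi$ by $\Phi_j$ outside $U$. The extension is continuous off the closed set $S\cup(\Sigma_j\setminus U)$.

At a point $X$ of $\Sigma_j^\circ$, write $f_X$ for the function $f_{\mathcal N}$ of the normal plane. At almost every point $X$ of $R$, write $f^R_X$ for the function of the approximate normal plane of $R$.

**Discs that must meet $S$.** Fix $\zeta$, and let $K$ be a compact subset of
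$$\Sigma(\zeta)=\{X\in\Sigma_j^\circ\cap U:\ f_X(\zeta)\ne0\}.$$
Let $\Delta\subset\Pi_\zeta$ be a closed disc centered at $0$ with radius greater than the diameter of $U$. By Lemma 4.1, for every $X\in K$ the disc $X+\Delta$ misses $\Sigma_j\setminus U$, and its boundary is an odd curve outside $\overline U\cup\Sigma_j$.

By Lemma 2.2 there are planes $\Pi_k\to\Pi_\zeta$ along which $R'$ projects to a null set. Let $\pi_k$ be these projections, and let $\Delta_k\subset\Pi_k$ be the discs with the same radius as $\Delta$. By compactness, for large $k$ all the discs $X+\Delta_k$, $X\in K$, retain the two properties just stated. Each of them must therefore meet $S$, that is,
$$\pi_k(K)\subset\pi_k\big(S\cap(K+\Delta_k)\big). \tag{4.2}$$

**Comparison of projections.** By Lemma 4.1 and (4.1), the projection along $\Pi_\zeta$ is an injective immersion of $\Sigma(\zeta)$. Hence $\pi_k$ is injective on $K$ for large $k$. The area formula and (4.2) give
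$$\int_K\operatorname{Jac}\pi_k\,d\mathcal H\le\int_{R\cap(K+\Delta_k)}\operatorname{Jac}\pi_k\,d\mathcal H .$$
Let $k\to\infty$. The Jacobians are bounded by one and converge to (4.1). A point that belongs to infinitely many of the sets $K+\Delta_k$ belongs to $K+\Delta$.

Let $\chi(X,\zeta)$ equal $1$ if $X+\Pi_\zeta$ meets $\Sigma_j\cap\overline U$, and $0$ otherwise. Multiplying by $J(\zeta)$ and letting $K$ exhaust $\Sigma(\zeta)$, we obtain
$$\int_{\Sigma_j^\circ\cap U}f_X(\zeta)\,d\mathcal H\le\int_R f^R_X(\zeta)\,\chi(X,\zeta)\,d\mathcal H . \tag{4.3}$$

**Averaging.** Take expectations in (4.3) with $\zeta$ standard complex Gaussian. Corollary 3.1 yields
$$\tfrac32\,\mathcal H(\Sigma_j\cap U)\le\int_R\mathbb E\big[f^R_X(\zeta)\chi(X,\zeta)\big]\,d\mathcal H\le\tfrac32\,\mathcal H(R)\le\tfrac32\,\mathcal H(S). \tag{4.4}$$

Finally, let $N\ge3$ and $X\notin\Sigma_j$. By Lemma 4.2, $\chi(X,\cdot)$ vanishes on an open set. The function $f_X^R$ is the absolute value of a real polynomial, so it is either identically zero or positive almost everywhere. In both cases the integrand in (4.4) is strictly less than $3/2$. Equality in (4.4) thus requires $\mathcal H(R\setminus\Sigma_j)=0$ and $\mathcal H(R')=0$. □

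Taking $j=1$ and $U=\mathcal D^\circ$ gives the optimality of STLS.

**Corollary 4.1** *The ill-posed set $S$ of every exact method satisfies*
$$\mathcal H(S)\ge\mathcal H(\Sigma_1\cap\mathcal D).$$
*If $n\ge2$, equality holds only if $S$ coincides with the ill-posed set $\Sigma_1\cap\mathcal D$ of STLS up to an $\mathcal H$-null set.*

For $j>1$, the subspace $\Phi_j$ is the one used by truncated total least squares and by total least squares with $j$ right-hand sides. Theorem 4.1 says that no modification of $\Phi_j$ inside a bounded region can reduce the measure of its ill-posed set.

The same argument applies to rectifiable chains modulo 2, in the sense of [7, 4.2.26].

**Corollary 4.2** *For $N\ge3$ and $1\le j<N$, the cone $\Sigma_j$ is area-minimizing modulo 2. That is, if $U\subset\mathcal A$ is an open ball, then every compactly supported rectifiable $(d-2)$-chain modulo 2 with the same boundary as $\Sigma_j\cap U$ has mass at least $\mathcal H(\Sigma_j\cap U)$.*

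*Proof* Let the chain be carried by the rectifiable set $R$. Its sum with $\Sigma_j\cap U$ is a compactly supported cycle modulo 2. By the constancy theorem, the projection of this cycle along $\Pi_\zeta$ is zero. By Lemma 4.1, almost every fiber of the projection that passes through $\Sigma(\zeta)$ must then meet $R$. The area formula gives (4.3), and (4.4) follows as before. □

## 5 Normwise condition numbers

We now pass from ill-posed sets to condition numbers. In this section $G$ is uniformly distributed on $\mathcal D$. By the formula for the Wishart density, this is the distribution of (1.1) when $C$ has $m=n+2$ rows and independent standard normal entries.

**Definition 5.1** Let $\Phi$ be a regular exact method. At a point $G$ where $\Phi$ is differentiable, let $s_1\ge\dots\ge s_n$ be the singular values of its derivative, taken with respect to the Frobenius norm on $\mathcal A$ and the angle metric on $\mathbb{RP}^n$. The *normwise* and *nuclear* condition numbers are
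$$\kappa_\Phi(G)=s_1,\qquad \kappa^*_\Phi(G)=s_1+\dots+s_n .$$

Both are defined almost everywhere. Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $G$. For STLS, first order perturbation theory gives
$$D(v_1v_1^T)(H)=-\sum_{k=2}^N\frac{v_k^THv_1}{\mu_k-\mu_1}\,(v_kv_1^T+v_1v_k^T). \tag{5.1}$$
Hence $s_k=1/(\sqrt2\,(\mu_{k+1}-\mu_1))$, and in particular
$$\kappa_{STLS}=\frac1{\sqrt2\,(\mu_2-\mu_1)} .$$
This is the counterpart, in our setting, of the reciprocal gap observed in [22]. Define
$$c_n=\frac{\pi\,\mathcal H(\Sigma_1\cap\mathcal D)}{4\operatorname{vol}\mathcal D}.$$
We show in Example 3 that $c_n=n(n+2)d(d-1)/12$.

**Lemma 5.1** *For all $t>0$ we have $t^2\,\mathbb P(\kappa_{STLS}>t)\le c_n$, and the left side tends to $c_n$ as $t\to\infty$. Consequently $t\,\mathbb E(\kappa_{STLS}-t)_+\to c_n$.*

*Proof* Let $G$ have simple eigenvalues. Replacing $\mu_1,\mu_2$ by their mean $\bar\mu$ writes $G=X+W$, where $X\in\Sigma_1^\circ\cap\mathcal D$ and $W$ is normal to $\Sigma_1^\circ$ at $X$. We have $\|W\|_F=(\mu_2-\mu_1)/\sqrt2$, so $\kappa_{STLS}=1/(2\|W\|_F)$.

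Rotating $v_1$ or $v_2$ towards $v_k$, $k\ge3$, moves $X$ at a speed proportional to $\mu_k-\bar\mu$. It moves $G$ in the same direction at the corresponding speed $\mu_k-\mu_1$ or $\mu_k-\mu_2$. The remaining directions are mapped isometrically. So the map $(X,W)\mapsto G$ has Jacobian
$$\prod_{k\ge3}\frac{(\mu_k-\mu_1)(\mu_k-\mu_2)}{(\mu_k-\bar\mu)^2}\le1 .$$
The set where $\|W\|_F<r$ therefore has volume at most $\pi r^2\mathcal H(\Sigma_1\cap\mathcal D)$.

For each $X\in\Sigma_1^\circ\cap\mathcal D^\circ$, all small normal vectors $W$ occur, and the Jacobian tends to one as $W\to0$. Thus the bound is asymptotically exact. Put $r=1/(2t)$. The last assertion follows by integration. □

No regular exact method improves on this constant.

**Theorem 5.1** *Every regular exact method satisfies*
$$\liminf_{t\to\infty}\ t\,\mathbb E(\kappa_\Phi-t)_+\ \ge\ c_n, \tag{5.2}$$
*and STLS attains equality. In particular, $\limsup_{t\to\infty}t^2\,\mathbb P(\kappa_\Phi>t)\ge c_n$ and $\mathbb E\kappa_\Phi^2=\infty$.*

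*Proof* Extend $\Phi$ by $\Phi_1$ outside $\mathcal D$. The extension is locally Lipschitz off $S\cup(\Sigma_1\setminus\mathcal D^\circ)$, and we keep the notation $\kappa_\Phi$ for the norm of its derivative.

Let $M$ be the set of points of $S\setminus(\Sigma_1\cap\partial\mathcal D)$ near which $S$ is a $C^2$ manifold of dimension $d-2$. Then $S\setminus M$ has dimension at most $d-3$. The parity of a small normal circle is locally constant on $M$. Let $M_1\subset M$ be the part where it is odd.

We first show that
$$\mathcal H(M_1)\ge\mathcal H(\Sigma_1\cap\mathcal D). \tag{5.3}$$
Take $K$ and $\Delta$ as in the proof of Theorem 4.1, with $j=1$ and $U=\mathcal D^\circ$. The set $S\setminus M$ projects along $\Pi_\zeta$ to a null set. So do the points of $M$ where the Jacobian of this projection vanishes.

Hence, for almost every $X\in K$, the disc $X+\Delta$ meets $S$ only in $M$ and only transversally. By compactness there are finitely many points of intersection. The boundary of the disc is odd, so one of these points lies in $M_1$. The area formula now gives (4.3) with $R=M_1$, and (4.4) gives (5.3).

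Next let $M_2$ be relatively open in $M_1$, with compact closure in $M_1$. For small $r$, the normal discs of radius $r$ over $M_2$ are disjoint, and they meet $S\cup(\Sigma_1\setminus\mathcal D^\circ)$ only at their centers. They parametrize a tube with Jacobian $1+O(r)$.

A normal circle of radius $\rho\le r$ is odd, so its image has length at least $\pi$. For almost every such circle, therefore,
$$\oint(\kappa_\Phi-t)_+\ \ge\ \pi-2\pi\rho t .$$
Take $r=1/(2t)$, and integrate over $0<\rho<r$ and over $M_2$. The integral of $(\kappa_\Phi-t)_+$ over the tube is at least
$$\big(1-O(1/t)\big)\,\frac{\pi}{4t}\,\mathcal H(M_2).$$

The closure of $M_2$ misses $\Sigma_1\setminus\mathcal D^\circ$. So on the part of the tube outside $\mathcal D$, the gap $\mu_2-\mu_1$ is bounded below and $\kappa_\Phi$ is bounded. That part contributes nothing for large $t$. Dividing by $\operatorname{vol}\mathcal D$, letting $M_2$ exhaust $M_1$ and using (5.3), we obtain (5.2).

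Equality for STLS is Lemma 5.1. The remaining assertions follow from
$$\mathbb E(\kappa_\Phi-t)_+=\int_t^\infty\mathbb P(\kappa_\Phi>s)\,ds,\qquad \mathbb E\kappa_\Phi^2=2\int_0^\infty\mathbb E(\kappa_\Phi-t)_+\,dt. \qquad\square$$

For the nuclear condition number, optimality holds without passing to a limit. The proof uses a null Lagrangian, as does Lin's proof that $x/\|x\|_2$ minimizes energy [15].

**Theorem 5.2** *Every regular exact method satisfies*
$$\mathbb E\kappa^*_\Phi\ \ge\ \frac{nd}{\sqrt2},$$
*and STLS attains equality.*

*Proof* We may assume that the left side is finite. Let $v$ be a unit vector spanning $\Phi(G)$. The formula $V(G)=vv^T-I/N$ defines a bounded vector field on $\mathcal D\setminus S$, tangent to $\mathcal A$. The nonzero singular values of $DV$ are the nonzero numbers among $\sqrt2\,s_1,\dots,\sqrt2\,s_n$. Hence
$$-\operatorname{div}V\le\sqrt2\,\kappa_\Phi^* .$$
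For STLS the operator (5.1) is self-adjoint and negative semidefinite, so equality holds.

The divergence theorem applies to $V$. Indeed, the $\rho$-neighborhood of $S$ has volume $O(\rho^2)$, so $S$ can be removed by cutoff functions whose gradients tend to zero in $L^1$.

At almost every point of $\partial\mathcal D$, exactness says that $v$ spans $\ker G$. There $V$ is an inner normal of length $\sqrt{n/N}$, and $\langle G-I/N,V\rangle=-1/N$. Let $a$ be the area of $\partial\mathcal D$. Applying the divergence theorem to $V$ and to $G-I/N$ gives
$$-\int_{\mathcal D}\operatorname{div}V=a\sqrt{n/N},\qquad d\operatorname{vol}\mathcal D=\frac a{\sqrt{nN}} .$$
Therefore $\mathbb E(-\operatorname{div}V)=nd$ for every such method, and the theorem follows. □

## 6 Examples

We compare STLS with LS in the two smallest cases, and then evaluate $c_n$. All values are obtained in closed form.

*Example 1* Let $n=1$. Then $\mathcal D$ is a disc of radius $1/\sqrt2$, and the two condition numbers of Definition 5.1 coincide.

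The STLS line turns through half the polar angle about the center. So $\kappa_{STLS}=1/(2r)$, where $r$ is the distance to the center. The LS line turns through the full polar angle about the boundary point $\operatorname{diag}(0,1)$. So $\kappa_{LS}=1/r'$, where $r'$ is the distance to that point. Integration gives the first two rows of Table 1.

*Example 2* Let $n=2$, so that $d=5$. The set $\Sigma_1\cap\mathcal D$ is the cone with vertex $I/3$ over the rank-one matrices. These form a surface of area $4\pi$ on a sphere of radius $\sqrt{2/3}$. The cone has measure $\frac13\cdot4\pi\sqrt{2/3}$.

The ill-posed set of LS consists of the matrices with a null vector $(\cos\theta,\sin\theta,0)^T$, $0\le\theta<\pi$. On the orthogonal complement of this vector they have the form
$$\begin{bmatrix}\frac12+y&z\\ z&\frac12-y\end{bmatrix},\qquad y^2+z^2\le\tfrac14 .$$
The volume element is $2\sqrt2\,\big((\tfrac12+y)^2+z^2\big)^{1/2}\,dy\,dz\,d\theta$, and its integral is $8\sqrt2\,\pi/9$. Thus the ill-posed set of LS is larger than that of STLS by the factor $2/\sqrt3$.

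**Table 1** Comparison of STLS with LS

| $n$ | Quantity | STLS | LS |
|---|---|---|---|
| 1 | $\mathbb E\kappa$ | $\sqrt2$ | $4\sqrt2/\pi$ |
| 1 | $\lim t^2\,\mathbb P(\kappa>t)$ | $1/2$ | $1$ |
| 2 | $\mathcal H(S)$ | $4\sqrt6\,\pi/9\approx3.420$ | $8\sqrt2\,\pi/9\approx3.949$ |

*Example 3* For general $n$, let $\tau$ be a gamma variable of shape $d+1$, independent of $G$. The matrix $\tau G$ has density proportional to $e^{-\operatorname{tr}X}$ on the positive semidefinite cone. The unordered differences $y_1,\dots,y_n$ between its other eigenvalues and its smallest one have density
$$Z_n(1)^{-1}\prod_ky_ke^{-y_k}\prod_{k<l}|y_k-y_l| .$$
Here $Z_n(s)$ is the integral of the same expression with $y_k^s$ in place of the factor $y_k$. By the Laguerre form of Selberg's integral [18],
$$Z_n(s)=\prod_{k=0}^{n-1}\frac{\Gamma(s+1+k/2)\,\Gamma((k+3)/2)}{\Gamma(3/2)} .$$
As $\delta\to0$ we get
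$$\mathbb P(\min_ky_k<\delta)\sim\frac{nZ_{n-1}(2)}{2Z_n(1)}\,\delta^2=\frac{n(n+2)}6\,\delta^2 .$$
By Lemma 5.1 and dominated convergence, the same probability is asymptotic to $2c_n\delta^2\,\mathbb E\tau^{-2}=2c_n\delta^2/(d(d-1))$. Hence
$$c_n=\frac{n(n+2)\,d(d-1)}{12}.$$

## 7 Concluding remarks

Among exact methods that depend only on the normalized Gram matrix, STLS has the smallest ill-posed set. Among the regular ones, with $G$ uniform on $\mathcal D$, it also attains the sharp lower bounds of Theorems 5.1 and 5.2. In this sense its blow-up at a closing gap can be moved to other data but cannot be reduced. The parameter $\lambda$ fixes the geometry of the Gram matrices, and the STLS method with that same $\lambda$ is optimal for it.

These statements concern the fitted hyperplane and the Frobenius metric on $G$. The condition numbers of [22] concern the vector $x$ and perturbations of $C$, and Corollary 4.1 does not carry over to that metric. When $m\ge n+2$, the rank-deficient matrices $A$ have codimension $m-n+1\ge3$, so LS has a thinner ill-posed set in the space of data matrices. We do not know whether the local statement, Theorem 4.1, has an analogue for the crossing $\sigma_n(C)=\sigma_{n+1}(C)$ in that space. We also do not know whether STLS minimizes $\mathbb E\kappa_\Phi$ itself when $n\ge2$.

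## References

1. Baboulin, M., Gratton, S.: A contribution to the conditioning of the total least-squares problem. SIAM J. Matrix Anal. Appl. **32**, 685–699 (2011)
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Breiding, P., Kozhasov, K., Lerario, A.: On the geometry of the set of symmetric matrices with repeated eigenvalues. Arnold Math. J. **4**, 423–443 (2018)
4. Demmel, J.W.: The probability that a numerical analysis problem is difficult. Math. Comput. **50**, 449–480 (1988)
5. Diao, H.-A., Sun, Y.: Mixed and componentwise condition numbers for a linear function of the solution of the total least squares problem. arXiv:1612.08337
6. Ellis, S.P.: Singularity of data analytic operations. arXiv:1307.7624
7. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
8. Golub, G.H., Van Loan, C.F.: An analysis of the total least squares problem. SIAM J. Numer. Anal. **17**, 883–893 (1980)
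9. Herzberg, G., Longuet-Higgins, H.C.: Intersection of potential energy surfaces in polyatomic molecules. Discuss. Faraday Soc. **35**, 77–82 (1963)
10. Jia, Z., Li, B.: On the condition number of the total least squares problem. Numer. Math. **125**, 61–87 (2013)
11. Kozhasov, K.: On minimality of determinantal varieties. Linear Algebra Appl. **626**, 56–78 (2021)
12. Lawlor, G.R.: A sufficient criterion for a cone to be area-minimizing. Mem. Am. Math. Soc. **91**(446) (1991)
13. Lê, H.V.: Application of integral geometry to minimal surfaces. Int. J. Math. **4**, 89–111 (1993)
14. Lieb, E.H., Solovej, J.P.: Proof of an entropy conjecture for Bloch coherent spin states and its generalizations. Acta Math. **212**, 379–398 (2014)
15. Lin, F.-H.: A remark on the map $x/|x|$. C. R. Acad. Sci. Paris Sér. I **305**, 529–531 (1987)
16. Liu, Z.: Area-minimizing submanifolds are not generically smooth, except for geodesics, minimal surfaces, and minimal hypersurfaces. Preprint (cited from memory; details not checked)
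17. Lovász, L., Simonovits, M.: Random walks in a convex body and an improved volume algorithm. Random Struct. Algorithms **4**, 359–412 (1993)
18. Mehta, M.L.: Random Matrices, 3rd edn. Elsevier, Amsterdam (2004)
19. Morgan, F.: Examples of unoriented area-minimizing surfaces. Trans. Am. Math. Soc. **283**, 225–237 (1984)
20. Murdoch, T.A.: Twisted-calibrations and the cone on the Veronese surface. Trans. Am. Math. Soc. **328**, 239–257 (1991)
21. Paige, C.C., Strakoš, Z.: Scaled total least squares fundamentals. Numer. Math. **91**, 117–146 (2002)
22. Zhou, L., Lin, L., Wei, Y., Qiao, S.: Perturbation analysis and condition numbers of scaled total least squares problems. Numer. Algorithms **51**, 381–399 (2009)
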